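\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tl}{\mathrm{TL}}
\newcommand{\win}{\mathcal{U}}

\title{\bf A Short Proof of the Uniform Rate for Locally Linear Transfer Learning under Local Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Park (2025), the uniform convergence rate of a bias-corrected locally linear transfer estimator for locally stationary time series. The two results on which that theorem rests, for kernel averages and for locally linear regression, are proved as well. The only fact quoted from the theory of mixing processes is the classical covariance inequality. Kernel averages are handled by Fourier inversion on cubes of bandwidth size and an elementary maximal inequality. The smoothing bias and the error passed from source to target are bounded path by path. The argument works under weaker assumptions than the original one, and it shows that both remainder terms attributed to local stationarity can be deleted from the rate.
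\end{abstract}

\section{Introduction}

The law of a long time series rarely stays the same from the first observation to the last. The theory of locally stationary processes (Dahlhaus, 1997) allows it to change slowly, by asking only that the series be close to a stationary one near each point of rescaled time. For regression on such a series, Vogt (2012) obtained the uniform rate of the Nadaraya--Watson estimator, building on the work of Hansen (2008) for stationary data. Besides the usual variance and bias terms, his rate has a remainder that comes from replacing the covariates by their stationary approximations.

When the series of interest is short, a longer related series can help. One fits the long \emph{source} series, smooths the residuals of the short \emph{target} series, and adds the two fits. This offset method was analyzed for independent data by Wang and Schneider (2015) and Du et al.\ (2017). Park (2025) carried it over to locally stationary, strongly mixing data. The main result of that paper, its Theorem~4.2, is a uniform rate for the locally linear version of the method. The rate has one local stationarity remainder for each sample.

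The only proof we know is Park's, and it has two layers. The first is Theorem~4.1 of Vogt (2012) on kernel averages, which Park quotes. It is proved with a net much finer than the bandwidth, an envelope kernel for the oscillation between net points, and the exponential inequality of Liebscher (1996), which in turn rests on the coupling method of Rio (1995). The same inequality is used in recent work on fixed designs (Matsuoka and Torrent, 2026). In the second layer, Park repeats the net argument for the design matrix and expands its mean in three terms. The expected bias is then expanded in four terms, once for the regression function and once for the difference between the domains.

We shorten both layers. On a cube whose side is the bandwidth, Fourier inversion moves the evaluation point into a factor of modulus one. What remains is a maximum over $O(T)$ cubes, where $T$ is the sample size, and Jensen's inequality bounds it once each block of observations is normalized by its conditional exponential moment. This replaces the fine net, the envelope and the coupling. In the second layer we never take the expectation of the bias. A locally linear fit with a well-conditioned design matrix reproduces affine functions and is bounded in the supremum norm. These two facts control both biases and the source error. Local stationarity is used once, to show that the design matrix is well conditioned, so it leaves no term in the rate.

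The individual devices are classical. Fourier inversion of the kernel goes back to Parzen (1962) and was used for dependent regression data by Bierens (1983). Applied globally it gives a slower rate, which is why we apply it cube by cube. Alternating blocks are due to Bernstein. Conditioning blocks on the past, instead of coupling them, appears for example in Dedecker and Merlev\`ede (2016). The use of Jensen's inequality for maxima is in Boucheron et al.\ (2013, Section~2.5), and our covariance estimates are those behind Hansen (2008, Theorem~1). The two facts about locally linear weights are textbook material for fixed designs (Tsybakov, 2009, Section~1.6), and Du et al.\ (2017) already treat the source error as a perturbation of the target responses. Our contribution is to assemble these devices into a short and complete proof, with a sharper conclusion.

Section~2 recalls the dependence conditions. Section~3 states the results for one sample, and Section~4 states the transfer theorem. Section~5 compares the two proofs and their conclusions. All proofs are in the Appendix.

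\section{Locally stationary and strongly mixing time series}

\subsection{Local Stationarity}

\begin{definition}[Vogt, 2012]\label{def:ls}
An array $\{X_{t,T}:1\le t\le T\}$ in $\R^d$, $d\ge1$, is \emph{locally stationary} with exponent $\rho>0$ if to each $u\in[0,1]$ there corresponds a strictly stationary process $\{X_t(u)\}$, with marginal density $f(u,\cdot)$, such that
\[
\|X_{t,T}-X_t(u)\|\le\big(|t/T-u|+1/T\big)\,U_{t,T}(u)\quad\text{a.s.},
\qquad \sup_{t,T,u}\E\,U_{t,T}(u)^\rho<\infty .
\]
\end{definition}

We usually drop the index $T$. Norms of vectors are Euclidean and norms of matrices are Frobenius, unless marked otherwise. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Strong Mixing}

For an array $\{W_{t,T}\}$, let $\alpha(l)$ be the supremum of $|\Prob(B\cap B')-\Prob(B)\Prob(B')|$ over all $t$, $T$, $B\in\sigma(W_{j,T}:j\le t)$ and $B'\in\sigma(W_{j,T}:j\ge t+l)$. If the real variables $\xi$ and $\xi'$ are measurable with respect to the first and the second of these $\sigma$-fields, then
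\begin{equation}\label{eq:cov}
|\Cov(\xi,\xi')|\le 8\,\alpha(l)^{1-2/p}\,\|\xi\|_{L^p}\|\xi'\|_{L^p},\qquad 2<p\le\infty .
\end{equation}
This is the covariance inequality of Ibragimov and Davydov; see Hall and Heyde (1980, Theorem~A.5 and Corollary~A.2).

\section{Multivariate Locally Linear Estimation}

Write $Z_t=(t/T,X_t)$ and $z=(u,x)$. The model is
\begin{equation}\label{eq:model}
Y_t=m(Z_t)+\varepsilon_t,\qquad \E[\varepsilon_t\mid X_t]=0,\qquad t=1,\dots,T,
\end{equation}
and $m$ is to be estimated on $[0,1]\times S$, where $S\subset\R^d$ is compact.

\subsection{Estimation Procedure}

Let $K$ be a kernel and $h=h_T$ a bandwidth. For $v=(v_0,\dots,v_d)^\top$ put
\[
k(v)=\prod_{j=0}^dK(v_j),\qquad D(v)=\binom{1}{v},\qquad V_t=\frac{Z_t-z}{h},\qquad
N=Th^{d+1},\qquad a_T=\sqrt{\frac{\log T}{N}} .
\]
The locally linear smoother at $z$ maps a vector $y\in\R^T$ to
\begin{equation}\label{eq:L}
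L_zy=G(z)^{-1}\frac1N\sum_{t=1}^Tk(V_t)D(V_t)\,y_t,
\qquad G(z)=\frac1N\sum_{t=1}^Tk(V_t)D(V_t)D(V_t)^\top .
\end{equation}
We set $L_z=0$ if $G(z)$ is singular. For a function $g$, we write $L_zg$ for the smoother applied to $(g(Z_t))_{t\le T}$, and we put $J_zg=(g(z),h\nabla g(z)^\top)^\top$. The estimator of $J_zm$ is $L_zY$, and its first coordinate is denoted by $\hat m(z)$. In Park's notation, $G=T^{-1}\mathbf D^\top\mathbf W\mathbf D$, $L_zY=\hat{\mathfrak m}(z)$ and $J_zm=\mathfrak m(z)$.

\subsection{Assumptions}\label{sec:ass}

The labels below match those of Park (2025).

\begin{itemize}
\item[(C1)] $\{X_t\}$ is locally stationary with exponent $\rho$. We fix $0<r\le\min\{\rho,1\}$.
\item[(C2)] $f$ is continuous on $[0,1]\times\R^d$.
\item[(C3)] $\{(X_t,\varepsilon_t)\}$ is strongly mixing, at the rate given in (K2).
\item[(C4)] $m$ is twice continuously differentiable on $[0,1]\times\R^d$.
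\item[(C5)] $K$ is symmetric, nonnegative and Lipschitz, vanishes outside $[-C_1,C_1]$, and is not identically zero.
\end{itemize}

The next three conditions concern a real array $\{R_t\}$, which will be $1$ or $\varepsilon_t$. All bounds are uniform in $t$ and $T$.

\begin{itemize}
\item[(K1)] $\E|R_t|^s\le C$ for some $s>2$.
\item[(K2)] The array $\{(X_t,R_t)\}$ has $\alpha(l)\le Al^{-\beta}$, where $\beta>(2s-2)/(s-2)$.
\item[(K3)] There is $l^*\ge1$ such that, for $x,x'$ in any given compact set and $l\ge l^*$, the quantities
\begin{gather*}
f_{X_t}(x),\qquad \E\big[|R_t|^s\mid X_t=x\big]f_{X_t}(x),\\
\E\big[|R_tR_{t+l}|\mid X_t=x,X_{t+l}=x'\big]f_{X_t,X_{t+l}}(x,x')
\end{gather*}
are bounded. Here $f_{X_t}$ and $f_{X_t,X_{t+l}}$ are the marginal and joint densities.
\end{itemize}

The conditions on the bandwidth are
\begin{gather}
h\to0,\qquad \frac{\log T}{T^{\theta^*}h^{d+1}}=O(1),\qquad\text{where }\ \theta^*=1-\frac2s-\frac4{\beta+1},\label{eq:h1}\\
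T^rh^{d+r}\to\infty.\label{eq:h2}
\end{gather}

These assumptions follow from Park's. Only \eqref{eq:h1} needs a check. Following Vogt, Park assumes $\beta>\{2+s(d+2)\}/(s-2)$ and
\[
\frac{\log\log T\,\log T}{T^\theta h^{d+1}}\to0,\qquad
\theta=\frac{\beta(1-2/s)-2/s-d-2}{\beta+2-d}\in(0,1).
\]
The definition of $\theta$ rearranges to $\theta^*-\theta=(d-1)(1-\theta)/(\beta+1)$. Hence $\theta^*\ge\theta$, and \eqref{eq:h1} holds.

\subsection{Uniform convergence rates for kernel averages}

Call $\psi(v)=\prod_{j=0}^d\psi_j(v_j)$ a \emph{product kernel} if each $\psi_j:\R\to\R$ is Lipschitz and vanishes outside $[-C_1,C_1]$. Under (C5), every entry of $kD$ and of $kDD^\top$ is a product kernel.

\begin{theorem}\label{thm:avg}
Assume \textup{(K1)--(K3)} and \eqref{eq:h1}. Let $\psi$ be a product kernel and let $\hat\Psi(z)=N^{-1}\sum_t\psi(V_t)R_t$. Then, for every compact $S\subset\R^d$,
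\[
\E\sup_{z\in[0,1]\times S}\big|\hat\Psi(z)-\E\hat\Psi(z)\big|=O(a_T).
\]
\end{theorem}

By Markov's inequality, this contains Theorem~3.1 of Park (2025) and Theorem~4.1 of Vogt (2012). Unlike $\theta$, the exponent $\theta^*$ does not decrease with the dimension.

\subsection{Uniform convergence rates for locally linear estimates}

\begin{theorem}\label{thm:ll}
Assume \textup{(C1)--(C5)}, \eqref{eq:h1} and \eqref{eq:h2}, and let \textup{(K1)--(K3)} hold for $R_t=1$ and for $R_t=\varepsilon_t$. If $S$ is compact and $f>0$ on $[0,1]\times S$, then
\[
\sup_{z\in[0,1]\times S}\|L_zY-J_zm\|=O_P\Big(\sqrt{\frac{\log T}{Th^{d+1}}}+h^2\Big).
\]
\end{theorem}

Theorem~3.2 of Park (2025) has the additional term $T^{-r}h^{-(d-1)}$, which can dominate. For example, let $d=1$, $\rho=r=1/4$ and $\theta>1/3$. The bandwidth $h=T^{-1/6}$ is then admissible in both theorems, and the bound improves from $T^{-1/4}$ to $T^{-1/3}\sqrt{\log T}$.

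\section{Transfer learning framework}

\subsection{Model Setup}

There are now two samples from model \eqref{eq:model}, a target ($\ell=0$) and a source ($\ell=1$):
\[
Y^{(\ell)}_t=m^{(\ell)}(Z^{(\ell)}_t)+\varepsilon^{(\ell)}_t,\qquad
Z^{(\ell)}_t=(t/T_\ell,X^{(\ell)}_t),\qquad t=1,\dots,T_\ell .
\]
The difference between the domains and its curvature are
\[
b=m^{(0)}-m^{(1)},\qquad \eta_{2,b}=\sup_{z}\|\nabla^2b(z)\|<\infty .
\]
Both sample sizes tend to infinity. We keep $m^{(1)}$ fixed and allow $b$ to depend on the sample sizes, so that $\eta_{2,b}$ may tend to zero.

\subsection{Assumptions for transfer learning}\label{sec:asstl}

We assume that the hypotheses of Theorem~\ref{thm:ll} hold, on the same compact set $S$, for the target with $(T,h)=(T_0,h_\tl)$ and for the source with $(T,h)=(T_1,h_1)$. By Section~\ref{sec:ass}, this is implied by the standing assumptions in Section~4.2 of Park (2025). The two samples may depend on each other in any way.

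\subsection{Estimation Procedure}

Let $\hat m^{(1)}$ be the locally linear fit to the source, with bandwidth $h_1$. Let $\Lambda_z$ be the first coordinate of the smoother \eqref{eq:L} built from the target design, with bandwidth $h_\tl$. Park's estimator is
\begin{equation}\label{eq:est}
\hat m^{\tl}(z)=\hat m^{(1)}(z)+\Lambda_z\big(Y^{(0)}-\hat m^{(1)}\big),
\end{equation}
where, as before, a function inside $\Lambda_z$ is evaluated at the design points $Z_t^{(0)}$.

\subsection{Convergence Rate Analysis}

\begin{theorem}\label{thm:tl}
Under the assumptions of Section~\ref{sec:asstl},
\[
\sup_{z\in[0,1]\times S}\big|\hat m^{\tl}(z)-m^{(0)}(z)\big|
=O_P\Bigg(\sqrt{\frac{\log T_0}{T_0h_\tl^{d+1}}}+\eta_{2,b}h_\tl^2
+\sqrt{\frac{\log T_1}{T_1h_1^{d+1}}}+h_1^2\Bigg),
\]
with constants that do not depend on $b$.
\end{theorem}

The rate in Theorem~4.2 of Park (2025) is this rate plus the two nonnegative terms
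\[
\frac{\eta_{2,b}}{T_0^rh_\tl^{d-1}}+\frac1{T_1^rh_1^{d-1}} .
\]
That theorem therefore follows in full, including the endpoints $u=0$ and $u=1$.

\section{Discussion}

\subsection{Discussion of the Locally Linear Estimator}

Our proof keeps truncation and blocking from the standard approach. It does without an exponential inequality for mixing sums, and it makes no comparison between nearby evaluation points. A single theorem on kernel averages serves for both the noise and the design matrix.

The remainder in Park's rate arises when $X_{t,T}$ is replaced by its stationary approximation inside the expected bias. That replacement is unnecessary, because the Taylor remainder is $O(h^2)$ at every observation with nonzero weight, whatever the law of the covariates. The approximation error enters only the design matrix, where it need only tend to zero. This reasoning uses the exact reproduction of affine functions. It does not apply to the Nadaraya--Watson variant (Park's Theorem~4.1), which we do not treat.

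\subsection{Discussion of the Transfer Estimator}

Several of Park's hypotheses are not used: third derivatives of the regression functions, derivatives of the design densities, the relation $T_1\gg T_0$, and the volume condition
\begin{equation}\label{eq:vol}
\inf_{x\in S}\liminf_{h\downarrow0}h^{-d}\,\mathrm{Leb}\big(S\cap(x+(-C_1h,C_1h)^d)\big)>0 .
\end{equation}
A continuous density that is positive on $[0,1]\times S$ is positive on a neighborhood of that set, so the shape of $S$ plays no role. The same observation controls the source fit at target observations just outside $S$, which do enter \eqref{eq:est}. A volume condition is needed if $S$ is the support of the covariates and the densities jump to zero at its boundary. Section~\ref{sec:jump} covers that case too.

\subsection{Concluding Remarks}

The two target terms in Theorem~\ref{thm:tl} balance at $h_\tl\asymp\{\log T_0/(\eta_{2,b}^2T_0)\}^{1/(d+5)}$. If this bandwidth satisfies \eqref{eq:h1} and \eqref{eq:h2}, and the source terms are negligible, the rate is
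\[
\eta_{2,b}^{(d+1)/(d+5)}\,(\log T_0/T_0)^{2/(d+5)} .
\]
The quality of the stationary approximation thus restricts the bandwidths covered by the theorem, through \eqref{eq:h2}, and has no other effect on the rate. We do not claim that \eqref{eq:h1} or \eqref{eq:h2} is sharp.

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bierens, H. J. (1983). Uniform consistency of kernel estimators of a regression function under generalized conditions. \emph{J. Amer. Statist. Assoc.} 78, 699--707.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. \emph{Ann. Statist.} 25, 1--37.
\item Dedecker, J. and Merlev\`ede, F. (2016). A deviation bound for $\alpha$-dependent sequences with applications to intermittent maps. arXiv:1601.05567.
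\item Du, S. S., Koushik, J., Singh, A. and P\'oczos, B. (2017). Hypothesis transfer learning via transformation functions. \emph{Advances in Neural Information Processing Systems} 30. arXiv:1612.01020.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. \emph{Econometric Theory} 24, 726--748.
\item Liebscher, E. (1996). Strong convergence of sums of $\alpha$-mixing random variables with applications to density estimation. \emph{Stochastic Process. Appl.} 65, 69--80.
\item Matsuoka, D. H. and Torrent, H. da S. (2026). Uniform convergence of kernel averages under fixed design with heterogeneous dependent data. arXiv:2603.04681.
\item Park, J. (2025). Transfer learning and locally linear regression for locally stationary time series. arXiv:2511.12948.
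\item Parzen, E. (1962). On estimation of a probability density function and mode. \emph{Ann. Math. Statist.} 33, 1065--1076.
\item Rio, E. (1995). The functional law of the iterated logarithm for stationary strongly mixing sequences. \emph{Ann. Probab.} 23, 1188--1203.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Vogt, M. (2012). Nonparametric regression for locally stationary time series. \emph{Ann. Statist.} 40, 2601--2633.
\item Wang, X. and Schneider, J. (2015). Generalization bounds for transfer learning under model shift. \emph{Proceedings of the 31st Conference on Uncertainty in Artificial Intelligence}.
\end{list}
\endgroup

\appendix
\section{Appendix A}

Throughout, $T$ is large. In particular $h\le1$ and $Th\ge N\ge1$, by \eqref{eq:h1}.

\subsection{Proof of Theorem \ref{thm:avg}}

\begin{lemma}\label{lem:max}
Let $W_1,\dots,W_T$ have mixing coefficients $\alpha(\cdot)$. For $1\le i\le n$, let $\xi_{it}$ be a centered real function of $W_t$, with $|\xi_{it}|\le M$ and $\sum_{t,t'}|\Cov(\xi_{it},\xi_{it'})|\le\sigma^2$. If $q$ is a positive integer and $0<\lambda\le1/(qM)$, then
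\[
\lambda\,\E\max_{i}\Big|\sum_{t=1}^T\xi_{it}\Big|\le2\log(2n)+2\lambda^2\sigma^2+44\,n\lceil T/q\rceil\,\alpha(q).
\]
\end{lemma}

\begin{proof}
Add the sequences $(-\xi_{it})_t$ to the family, so that $i$ takes $2n$ values and the absolute value can be dropped. Cut $\{1,\dots,T\}$ into $\lceil T/q\rceil$ consecutive blocks of length $q$, the last possibly shorter. Let $B_{ij}$ be the sum of $\lambda\xi_{it}$ over block $j$, so that $|B_{ij}|\le1$. Let $\mathcal F_j$ be generated by the $W_t$ in the first $j$ blocks, with $\mathcal F_j$ trivial for $j\le0$. Put
\[
c_{ij}=\E\big[e^{B_{ij}}\mid\mathcal F_{j-2}\big],\qquad
\Pi_i=\prod_{j\text{ odd}}\frac{e^{B_{ij}}}{c_{ij}} .
\]
Successive conditioning gives $\E\Pi_i=1$. By Jensen's inequality,
\[
\E\max_i\log\Pi_i\le\log\E\sum_i\Pi_i=\log(2n).
\]
Since $e^y\le1+y+y^2$ for $|y|\le1$, and $\E B_{ij}=0$, we have
\[
\log c_{ij}\le c_{ij}-1\le\E B_{ij}^2+|c_{ij}-\E c_{ij}| .
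\]
The sign of $c_{ij}-\E c_{ij}$ is $\mathcal F_{j-2}$-measurable, so \eqref{eq:cov} with $p=\infty$ gives
\[
\E|c_{ij}-\E c_{ij}|=\Cov\big(\operatorname{sign}(c_{ij}-\E c_{ij}),\,e^{B_{ij}}\big)\le8e\,\alpha(q)\le22\,\alpha(q).
\]
Now $\sum_{j\text{ odd}}B_{ij}=\log\Pi_i+\sum_{j\text{ odd}}\log c_{ij}$ and $\sum_j\E B_{ij}^2\le\lambda^2\sigma^2$. Therefore
\[
\E\max_i\sum_{j\text{ odd}}B_{ij}\le\log(2n)+\lambda^2\sigma^2+\sum_{i=1}^{2n}\sum_{j\text{ odd}}22\,\alpha(q).
\]
Add the same bound for the even blocks.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:avg}]
Write $\nu(\varphi)=\sum_t\{\varphi(Z_t)R_t-\E[\varphi(Z_t)R_t]\}$ and $\psi_z(y)=\psi((y-z)/h)$. We must show that $\E\sup_z|\nu(\psi_z)|\le CNa_T$. Let
\[
\tau=T^{1/s},\qquad q=\lceil T^{2/(\beta+1)}\rceil\le T .
\]
Condition \eqref{eq:h1} says that $a_Tq\tau\le C$. Note also that $Na_T^2=\log T$.

\emph{(i) Truncation.} By (K1), the variables $R_t\one\{|R_t|>\tau\}$ contribute to $\E\sup_z|\nu(\psi_z)|$ at most
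\[
2\|\psi\|_\infty\sum_t\E\big[|R_t|\one\{|R_t|>\tau\}\big]\le CT\tau^{1-s}=C\tau\le C/a_T\le CNa_T .
\]
The variables $R_t\one\{|R_t|\le\tau\}$ satisfy (K1)--(K3) with the same constants. We may therefore assume that $|R_t|\le\tau$.

\emph{(ii) Removing the evaluation point.} Each $\psi_j$ lies in $L^2(\R)$ together with its derivative. By Plancherel's theorem $(1+|\omega|)\hat\psi_j(\omega)$ is square integrable, and by the Cauchy--Schwarz inequality $\hat\psi_j$ is integrable. Taking products, we get
\[
\psi(v)=\int_{\R^{d+1}}e^{\ii\omega^\top v}\hat\psi(\omega)\,d\omega\quad\text{for all }v,\qquad \int|\hat\psi|<\infty .
\]
Cover $[0,1]\times S$ by at most $Ch^{-(d+1)}\le CT$ cubes $Q$ of side $h$, each of which meets this set. Let $Q^+$ be the concentric closed cube of side $(1+2C_1)h$, and put $\varphi_{Q,\omega}(y)=\one_{Q^+}(y)e^{\ii\omega^\top y/h}$. If $z\in Q$, then $\psi_z$ vanishes outside $Q^+$, so
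\[
\psi_z=\int e^{-\ii\omega^\top z/h}\,\varphi_{Q,\omega}\,\hat\psi(\omega)\,d\omega .
\]
The point $z$ appears only in a factor of modulus one. By Fubini's theorem,
\begin{equation}\label{eq:fourier}
\E\sup_z|\nu(\psi_z)|\le\int\E\max_Q|\nu(\varphi_{Q,\omega})|\;|\hat\psi(\omega)|\,d\omega .
\end{equation}

\emph{(iii) Covariances.} Let $\zeta_t=\varphi(Z_t)R_t$, where $\varphi$ is the real or the imaginary part of $\varphi_{Q,\omega}$. We use only $|\varphi|\le\one_{Q^+}$, so the constants below do not depend on $Q$ or $\omega$. All the cubes $Q^+$ lie in a fixed compact set. Since $|R_t|^p\le1+|R_t|^s$, (K3) gives $\E|\zeta_t|^p\le Ch^d$ for $1\le p\le s$. In particular, every covariance of the $\zeta_t$ is $O(h^d)$. For $l\ge l^*$, (K3) also gives $\E|\zeta_t\zeta_{t+l}|\le Ch^{2d}$. Together with \eqref{eq:cov} for $p=s$, this yields
\[
|\Cov(\zeta_t,\zeta_{t+l})|\le C\min\big\{h^{2d},\ \alpha(l)^{1-2/s}h^{2d/s}\big\}\le Ch^d\,\alpha(l)^{(s-2)/(2s-2)} .
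\]
The last step bounds the minimum by the geometric mean with weights $\frac{s-2}{2s-2}$ and $\frac{s}{2s-2}$. The right side is summable in $l$ by (K2). Moreover $\zeta_t\equiv0$ unless $t/T$ lies in the time interval of $Q^+$, which leaves at most $CTh$ indices. Hence
\[
\sum_{t,t'}|\Cov(\zeta_t,\zeta_{t'})|\le CTh\cdot h^d=CN .
\]

\emph{(iv) Conclusion.} Fix $\omega$. Apply Lemma~\ref{lem:max} to the $n\le CT$ sequences $(\zeta_t-\E\zeta_t)_t$, with $M=2\tau$, $\sigma^2=CN$ and $\lambda=ca_T$. As $a_Tq\tau\le C$, a small fixed $c$ ensures $\lambda qM\le1$. We have
\[
\lambda^2\sigma^2\le C\log T,\qquad n\lceil T/q\rceil\alpha(q)\le CT^2q^{-\beta-1}\le C .
\]
Thus $\E\max_Q|\nu(\varphi_{Q,\omega})|\le C(\log T)/a_T=CNa_T$, uniformly in $\omega$. Insert this in \eqref{eq:fourier}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ll}}

Let $\win_z=\{y\in[0,1]\times\R^d:\|y-z\|_\infty\le C_1h\}$ be the smoothing window at $z$.

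\begin{lemma}\label{lem:smoother}
Under the assumptions of Theorem~\ref{thm:ll}, there is a constant $C$ such that, with probability tending to one, the following hold simultaneously for all $z\in[0,1]\times S$, all $y\in\R^T$ and all twice continuously differentiable $g$:
\begin{align}
\|L_zy\|&\le C\max\{|y_t|:Z_t\in\win_z\},\label{eq:stable}\\
\|L_zg-J_zg\|&\le Ch^2\sup\nolimits_{\win_z}\|\nabla^2g\| .\label{eq:bias}
\end{align}
In addition,
\begin{equation}\label{eq:noise}
\sup_{z\in[0,1]\times S}\|L_z\varepsilon\|=O_P(a_T).
\end{equation}
\end{lemma}

\begin{proof}
\emph{(i) The design matrix.} The function $H=kDD^\top$ is bounded and Lipschitz, so $\|H(v)-H(v')\|\le C\|v-v'\|^r$. For $w\in(0,1]$ and $t=\lceil Tw\rceil$, (C1) gives $\|Z_t-(w,X_t(w))\|\le C\{1+U_{t,T}(w)\}/T$. Therefore
\[
\Big\|\E H(V_t)-\int_{\R^d}H\Big(\frac{(w,x')-z}{h}\Big)f(w,x')\,dx'\Big\|\le C(Th)^{-r}.
\]
Both terms on the left vanish unless $|w-u|\le C_1h+1/T$, an interval of length $O(h)$. Integrating over $w\in(0,1]$ and dividing by $h^{d+1}$, we obtain, uniformly in $z$,
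\begin{equation}\label{eq:EG}
\E G(z)=\int_{\{0\le u+hv_0\le1\}}H(v)f(z+hv)\,dv+O(T^{-r}h^{-d-r}).
\end{equation}
The error tends to zero by \eqref{eq:h2}.

By continuity and compactness, $f$ lies between two positive constants on all the windows $\win_z$ once $h$ is small. If $C_1h\le1/2$, the region of integration contains one of the halves $\{\pm v_0>0\}$ of $[-C_1,C_1]^{d+1}$. The two fixed matrices $\int_{\{\pm v_0>0\}}H(v)\,dv$ are positive definite: by (C5), $k$ is positive on a nonempty open subset of each half, and a nonzero affine function cannot vanish on such a set. Since $H$ is positive semidefinite, the eigenvalues of the integral in \eqref{eq:EG} lie between two positive constants.

Theorem~\ref{thm:avg} with $R_t=1$ gives $\sup_z\|G(z)-\E G(z)\|=O_P(a_T)=o_P(1)$. Hence, with probability tending to one,
\begin{equation}\label{eq:G}
cI\preceq G(z)\preceq CI\qquad\text{for all }z\in[0,1]\times S .
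\end{equation}
We work on this event from now on.

\emph{(ii) The pathwise bounds.} If $k(V_t)\ne0$, then $Z_t\in\win_z$ and $\|D(V_t)\|\le C$. The weights $k(V_t)/N$ are nonnegative, and their sum is the upper left entry of $G(z)$. Thus \eqref{eq:stable} follows from \eqref{eq:L} and \eqref{eq:G}.

By \eqref{eq:L}, $L_z$ maps the vector $(D(V_t)^\top J_zg)_t$ to $J_zg$. Hence $L_zg-J_zg=L_zy$, where
\[
y_t=g(Z_t)-g(z)-\nabla g(z)^\top(Z_t-z).
\]
The window is convex, so Taylor's theorem gives $|y_t|\le Ch^2\sup_{\win_z}\|\nabla^2g\|$ whenever $Z_t\in\win_z$. Now \eqref{eq:bias} follows from \eqref{eq:stable}.

\emph{(iii) The noise.} By \eqref{eq:G}, $\|L_z\varepsilon\|\le C\|N^{-1}\sum_tk(V_t)D(V_t)\varepsilon_t\|$. The sum has mean zero because $\E[\varepsilon_t\mid X_t]=0$. Theorem~\ref{thm:avg} with $R_t=\varepsilon_t$ gives \eqref{eq:noise}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ll}]
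Write $L_zY-J_zm=L_z\varepsilon+(L_zm-J_zm)$ and apply \eqref{eq:noise} and \eqref{eq:bias}. The windows lie in a fixed compact set, on which $\nabla^2m$ is bounded.
\end{proof}

\section{Appendix B}

\subsection{Proof of Theorem \ref{thm:tl}}

\begin{proof}
By (C2) there is $\delta>0$ such that both design densities are positive on $[0,1]\times S'$, where $S'=S+[-\delta,\delta]^d$. Let $\Delta=\hat m^{(1)}-m^{(1)}$. Theorem~\ref{thm:ll}, applied to the source on the compact set $S'$, gives
\[
\Delta^*:=\sup_{[0,1]\times S'}|\Delta|=O_P\Bigg(\sqrt{\frac{\log T_1}{T_1h_1^{d+1}}}+h_1^2\Bigg).
\]
At the target design points, $Y^{(0)}-\hat m^{(1)}=\varepsilon^{(0)}+b-\Delta$. By \eqref{eq:est} and linearity,
\[
\hat m^{\tl}(z)-m^{(0)}(z)=\Lambda_z\varepsilon^{(0)}+\{\Lambda_zb-b(z)\}+\{\Delta(z)-\Lambda_z\Delta\}.
\]
Apply Lemma~\ref{lem:smoother} to the target. By \eqref{eq:noise}, the first term is $O_P\big(\{\log T_0/(T_0h_\tl^{d+1})\}^{1/2}\big)$, uniformly on $[0,1]\times S$. On the event of the lemma, \eqref{eq:bias} bounds the second term by $C\eta_{2,b}h_\tl^2$. Once $C_1h_\tl\le\delta$, every window lies in $[0,1]\times S'$, so \eqref{eq:stable} bounds the third term by $(1+C)\Delta^*$. As \eqref{eq:stable} holds for all vectors at once, it does not matter how $\Delta$ depends on the target sample.
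\end{proof}

\subsection{Densities that jump at the boundary of the support}\label{sec:jump}

This subsection is not needed above. It covers the reading of Park's conditions in which $S$ is the support of the covariates and the densities are smooth only relative to $S$. In place of (C2), suppose for each sample that $X_t\in S$, that $f(u,\cdot)$ vanishes outside $S$, and that $c\le f\le C$ on $[0,1]\times S$. Suppose also that
\begin{equation}\label{eq:vol2}
\liminf_{h\downarrow0}\ \inf_{x\in S}\ h^{-d}\int_S\prod_{j=1}^dK\Big(\frac{y^j-x^j}{h}\Big)dy>0 .
\end{equation}
When $K(0)>0$, this is equivalent to \eqref{eq:vol} with the infimum and the limit interchanged. Theorems~\ref{thm:ll} and~\ref{thm:tl} then remain true.

Indeed, we can take $S'=S$ in the last proof, because all target observations lie in $[0,1]\times S$. The only other use of (C2) was to bound the eigenvalues of the integral in \eqref{eq:EG}. That integral equals $\int DD^\top d\mu_z$, where $\mu_z$ is a measure on $[-C_1,C_1]^{d+1}$ with density at most $C$. This gives the upper bound. By \eqref{eq:vol2} and the symmetry of $K$, the mass of $\mu_z$ is at least $c$. For small $\kappa>0$ and any unit vector $\gamma$, the slab $\{|\gamma^\top D(v)|\le\kappa\}$ meets the cube in volume at most $C\kappa$: if it meets the cube at all, the norm of the slope of $\gamma^\top D$ is bounded below. Hence
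\[
\int(\gamma^\top D)^2\,d\mu_z\ge\kappa^2(c-C\kappa),
\]
and a small fixed $\kappa$ gives the lower bound.

Under this reading, some uniformity in $x$ is necessary. Let $d=1$ and let the $X_t$ be independent and uniform on
\[
S=[-1,0]\cup\bigcup_{n\ge1}\big[2^{-n},\,2^{-n}+e^{-4^n}\big].
\]
This set satisfies \eqref{eq:vol}. Choose $n$ with $4C_1h\le2^{-n}<8C_1h$. The window at $x=2^{-n}$ meets only the $n$th interval, so it contains an observation with probability at most $T\exp\{-(8C_1h)^{-2}\}$. For polynomially decreasing $h$ this tends to zero, and the local fit at $x$ has no data.

\end{document}
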